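\documentclass[letterpaper, 12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\ecal}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][]{\noindent{\bf Proof#1:}}{$\blacksquare$\medskip}

\title{Fastest Mixing for the Ising Model on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roch gave upper and lower bounds on the fastest mixing time of single-site
chains for the Ising model on a regular tree. At low temperature their
exponents differ by a factor of four. We prove bounds with matching exponents
for every branching number $b$ and every inverse temperature $\beta$. Let
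$\Lambda$ be the growth rate per level of the relaxation time of the
continuous-time Glauber dynamics. We show that the fastest chain has growth
rate exactly $\max\{b,\,b^2\tanh^2\beta,\,\Lambda\}$, whereas the best fixed
update rates give $b\Lambda$, the same as uniform rates. We also determine
$\Lambda$ up to an absolute constant factor.
\end{abstract}

\section{Introduction}

A Markov chain that samples a spin system by changing one spin at a time must
decide where to spend its updates. The Glauber dynamics spreads them evenly.
One may instead favour some sites permanently, or let the choice of site
depend on the current configuration. Finding the best reversible chain with
these moves is an instance of the fastest mixing problem of Boyd, Diaconis and
Xiao~\cite{BDX04}. Their semidefinite program is of exponential size here, so
the problem has to be treated analytically.

Roch~\cite{R05} was the first to do this for the Ising model on the $b$-ary
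tree of height $r$, which is the main application of his paper. Write $n_r$
for the number of nodes and $\tau_2$ for the relaxation time. Let $P_U$ and
$P_{\rho^\star}$ be the Glauber dynamics with uniform and with optimal fixed
update rates, and let $\tau_2^\star$ be the relaxation time of the fastest
single-site chain. For large $\beta$, Proposition~5 of~\cite{R05} gives
\begin{equation}\label{eq:roch}
\tau_2^\star\leq\tau_2(P_{\rho^\star})=O\big(n_r\,e^{4(b-1)\beta r}\big),
\end{equation}
which is $n_r$ times smaller than the canonical paths bound for $P_U$. For
$b=3$, his Proposition~6 gives
$\tau_2^\star=\Omega((6\epsilon+24\epsilon^2)^{-r})$ with
$\epsilon=(1+e^{2\beta})^{-1}$.\footnote{We quote the bound obtained in the
proof. The logarithm in the statement should be read in base $3$.}

The general theory of fastest mixing has advanced since then. Cheeger
inequalities in terms of vertex expansion were proved by Olesker-Taylor and
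Zanetti~\cite{OZ24} and sharpened in~\cite{KLT22,JPV23}. Their two sides
differ by a square, so they cannot identify the exponent in this example.

More is known about uniform rates. Put $\theta=\tanh\beta$. Berger, Kenyon,
Mossel and Peres~\cite[Theorem 1.4]{BKMP05} proved that the limit
\begin{equation}\label{eq:lambda}
\Lambda=\lim_{r\to\infty}\big(\tau_2(P_U)/n_r\big)^{1/r}\in[1,\infty)
\end{equation}
exists, that $\Lambda=1$ when $b\theta^2<1$, that $\Lambda\geq b\theta^2$,
and that $\ln\Lambda$ is of order $\beta$ as $\beta\to\infty$. Ding, Lubetzky
and Peres~\cite[Theorems 1 and 2]{DLP10} showed that $\Lambda=1$ when
$b\theta^2=1$ and that $\Lambda\to1$ as $b\theta^2\downarrow1$. These results
leave open how fast the fastest chain is, and whether fixed rates really gain
the factor $n_r$ that the upper bounds suggest.

\subsection{Our results}

We answer both questions at the level of exponents. For all $b\geq2$ and
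$\beta>0$, we prove in Propositions~\ref{prop:fixed} and~\ref{prop:main} that
\begin{equation}\label{eq:main}
\lim_{r\to\infty}\tau_2(P_{\rho^\star})^{1/r}=b\Lambda,
\qquad
\lim_{r\to\infty}(\tau_2^\star)^{1/r}=\max\{b,\ b^2\theta^2,\ \Lambda\}.
\end{equation}
In Proposition~\ref{prop:growth} we show that, whenever $b\theta^2\geq1$,
\begin{equation}\label{eq:growth}
\frac{1}{96}\,\frac{(\cosh\beta)^{b-1}}{\theta\sqrt b}
\ \leq\ \Lambda\ \leq\
C_0\,\frac{(\cosh\beta)^{b-1}}{\theta\sqrt b},
\end{equation}
where $C_0$ depends on neither $b$ nor $\beta$. In particular, the constant
$4$ in (\ref{eq:roch}) can be replaced by $1+o(1)$ as $\beta\to\infty$, and
this is optimal for every $b$.

By the first limit in (\ref{eq:main}), fixed rates improve on uniform ones by
only $n_r^{o(1)}$. The factor $n_r$ in~\cite{R05} is thus a ratio of two upper
bounds and not of the relaxation times themselves. By the second limit, a gain
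of $n_r^{1-o(1)}$ is nevertheless attained at low temperature if the site is
chosen according to the configuration. No chain can gain more than $O(n_r)$.
In part of the phase diagram we obtain $\tau_2^\star$ up to a constant factor:
\[
\tau_2^\star=
\begin{cases}
\Theta(n_r), & b\theta^2<1,\\
\Theta(n_r\log n_r), & b\theta^2=1,\\
\Theta(n_r^2\,\theta^{2r}), & b\theta^2>1\text{ and }\Lambda<b^2\theta^2,\\
\Lambda^{r+o(r)}, & b\theta^2>1\text{ and }\Lambda\geq b^2\theta^2.
\end{cases}
\]
The first line already follows from~\cite{BKMP05}. The third case occurs just
above the critical $\beta$, by~\cite{DLP10}, and the fourth for all large
$\beta$, by (\ref{eq:growth}). The fastest mixing time in total variation has
the same exponent as $\tau_2^\star$ (Proposition~\ref{prop:tv}). We do not
determine the subexponential factors in the fourth case or for
$P_{\rho^\star}$, and we have no closed formula for $\Lambda$.

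The order $e^{(b-1)\beta}$ of $\Lambda$, for fixed $b$ and large $\beta$, is
the one predicted by the zero-temperature energy barrier; see~\cite{MACD96}.
For odd $b$, the recursive majority cut of~\cite{BKMP05} gives a lower bound
of this order. The cut-width of the tree is asymptotic to
$(b-1)r/2$~\cite{L82}, so even with the best ordering the canonical paths
bound~\cite[Proposition 1.1]{BKMP05} gives only
$\Lambda\leq be^{2(b-1)\beta}$.

Our tool is a flow that reverses the spin at the root. A flow on a small tree
can be composed with itself to give flows on large trees. This is a version
for flows of the submultiplicativity argument in~\cite{BKMP05}, and it yields
two further pieces of information. First, only the energy spent at the leaves
is multiplied under composition, which is why faster updates near the root do
not help. Second, the electrical flow only turns minus spins into plus spins.
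Its total mass is therefore known exactly, and we can bound the load it puts
on each configuration. The fast chain chooses sites in proportion to the
composed flow.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation and develops the properties of flows.
The lower and upper bounds behind (\ref{eq:main}) are proved in
Sections~\ref{sec:lower} and~\ref{sec:upper}. The estimate (\ref{eq:growth})
is proved in Section~\ref{sec:growth}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting}

Let $T_r$ be the complete $b$-ary tree of height $r$, with node set $V_r$ and
root $o$. Thus $b^r\leq n_r\leq 2b^r$. A node $v$ has level $|v|$ and parent
$\bar v$. The subtree $T(v)$ consists of $v$ and its descendants, and we
identify it with $T_{r-|v|}$. The Ising measure on $\{-1,1\}^{V_r}$ is
\[
\pi_r(\sigma)\propto\exp\Big(\beta\sum_{v\neq o}\sigma_v\sigma_{\bar v}\Big).
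\]
Its expectation is $\E_r$, and we drop the index when it is clear. Under
$\pi_r$ the root spin is uniform, and spins are broadcast independently along
the edges with the transition matrix $K(x,x')=(1+\theta xx')/2$. Hence, if
$\eta_v$ denotes the configuration outside $T(v)$ and $v\neq o$,
\begin{equation}\label{eq:density}
\pi_r(\sigma_{T(v)}=\zeta\mid\eta_v)
=(1+\theta\sigma_{\bar v}\zeta_o)\,\pi_{r-|v|}(\zeta).
\end{equation}
We set $\kappa=(1-\theta)^{-1}$. Until Section~\ref{sec:growth}, constants may
depend on $b$ and $\beta$, but never on $r$.

Let $\sigma^v$ be $\sigma$ with the spin at $v$ reversed, and put
\[
\nabla_vf(\sigma)=\tfrac12\,\sigma_v\big(f(\sigma)-f(\sigma^v)\big).
\]
This function does not depend on $\sigma_v$. A {\sl single-site chain} is a
$\pi$-reversible transition matrix $P$ that changes at most one spin per step.
Its relaxation time, the inverse of $1-\lambda_2(P)$, is
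\[
\tau_2(P)=\sup_f\frac{\Var f}{\dcal_P(f)},\qquad
\dcal_P(f)=2\sum_v\E\big[P(\sigma,\sigma^v)(\nabla_vf)^2\big],
\]
and $\tau_2^\star$ is the minimum of $\tau_2(P)$ over all such chains.

A {\sl selection rule} is a family of functions $\rho_v(\sigma)\geq0$ such
that $\sum_v\rho_v\leq1$ and $\rho_v$ does not depend on $\sigma_v$. The chain
$P_\rho$ picks $v$ with probability $\rho_v(\sigma)$ and resamples $\sigma_v$
from its conditional law. With the remaining probability it stays put. This
is a single-site chain, and
\begin{equation}\label{eq:form}
\E[f\,(I-P_\rho)g]=\sum_v\E[\rho_v\,c_v\,\nabla_vf\,\nabla_vg],
\end{equation}
where $c_v$ is the variance of $\sigma_v$ given the other spins. We have
$c_*\leq c_v\leq1$ with $c_*=\cosh^{-2}((b+1)\beta)$. We speak of {\sl fixed
rates} when each $\rho_v$ is constant. The chain $P_U$ has $\rho_v=1/n_r$. We
write $t_r=\tau_2(P_U)/n_r$, so that $t_r^{1/r}\to\Lambda$ by
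(\ref{eq:lambda}).

We also need a derivative that lets the subtree below $v$ follow the change of
$\sigma_v$. Define the following function of $\eta_v$:
\begin{align*}
D_vf&=\tfrac12\big(\E[f\mid\eta_v,\sigma_v=1]-\E[f\mid\eta_v,\sigma_v=-1]\big)\\
&=\sum_\zeta\pi_{r-|v|}(\zeta)\,\zeta_o\,f(\eta_v,\zeta).
\end{align*}
Let $F_l=\E[f\mid\sigma_{V_l}]$. Given $\sigma_{V_l}$, the subtrees rooted at
level $l$ are independent, and the law of each depends only on its root spin.
Therefore
\begin{equation}\label{eq:commute}
\nabla_vF_l=
\begin{cases}
\E[\nabla_vf\mid\sigma_{V_l}], & |v|<l,\\
\E[D_vf\mid\sigma_{V_l}], & |v|=l.
\end{cases}
\end{equation}
The next decomposition is standard; compare~\cite[Section 3]{MSW04}.

\begin{lemma}\label{lem:var}
For every $f$ and $v$,
$\E[\Var(f\mid\eta_v)]\leq\sum_{w\in T(v)}\E[(D_wf)^2]$. In particular,
$\Var f\leq\sum_w\E[(D_wf)^2]$.
\end{lemma}
\begin{pf}
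Take $v=o$. Given $\sigma_{V_{l-1}}$, the spins on level $l$ are independent
with variance at most $1$. By the Efron--Stein inequality,
\[
\Var f=\Var F_0+\sum_{l=1}^r\E[\Var(F_l\mid\sigma_{V_{l-1}})]
\leq\sum_{l=0}^r\sum_{|w|=l}\E[(\nabla_wF_l)^2].
\]
Now use (\ref{eq:commute}) and Jensen's inequality. The law of the root spin
played no role, so the same argument applies to $T(v)$ conditionally on
$\eta_v$.
\end{pf}

\subsection{Flows}

\begin{definition}
A flow on $T_r$ is a family $W=(W_v)_{v\in V_r}$ of real functions of
$\sigma$, with $W_v$ not depending on $\sigma_v$, such that for all $f$
\begin{equation}\label{eq:flow}
\E[\sigma_of]=\sum_v\E[W_v\nabla_vf].
\end{equation}
Its energy, leaf energy and load are
\[
\ecal(W)=\sum_v\E[W_v^2],\qquad
\ecal_\partial(W)=\sum_{|v|=r}\E[W_v^2],\qquad
S_W=\sum_vW_v.
\]
\end{definition}
In network terms, the edge $\{\sigma,\sigma^v\}$ carries the amount
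$(\pi(\sigma)+\pi(\sigma^v))W_v(\sigma)$ in the direction that raises the
spin, and (\ref{eq:flow}) says that $\pi(\,\cdot\mid\sigma_o=-1)$ is
transported to $\pi(\,\cdot\mid\sigma_o=1)$. Taking $f=\sigma_v$ gives
$\E[W_v]=\theta^{|v|}$. So every flow on $T_r$ satisfies
\begin{equation}\label{eq:mass}
\E[S_W]=\mu_r,\qquad\text{where}\quad\mu_r=\sum_{l=0}^r(b\theta)^l.
\end{equation}
The flow in the next lemma is the electrical current of the Glauber dynamics.

\begin{lemma}\label{lem:current}
For fixed positive rates $\rho$, there is a nonnegative flow $W$ with
$\sum_v\E[W_v^2]/\rho_v\leq\tau_2(P_\rho)$. In particular, $T_r$ carries a
nonnegative flow of energy at most $t_r$.
\end{lemma}
\begin{pf}
The chain is irreducible and aperiodic and $\E[\sigma_o]=0$. So
$g=\sum_{k\geq0}P_\rho^k\sigma_o$ converges and solves
$(I-P_\rho)g=\sigma_o$. Since $\beta>0$, resampling a given site maps
increasing functions to increasing functions. Hence $g$ is increasing. By
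(\ref{eq:form}), $W_v=\rho_vc_v\nabla_vg$ is a nonnegative flow. Moreover,
\[
\sum_v\E[W_v^2]/\rho_v\leq\sum_v\E[\rho_vc_v(\nabla_vg)^2]
=\E[\sigma_og]\leq\tau_2(P_\rho),
\]
because $(I-P_\rho)^{-1}$ has norm $\tau_2(P_\rho)$ on functions of mean zero.
\end{pf}

We now compose flows. Each time the first flow changes a leaf, the second flow
is run in the subtree attached to that leaf.

\begin{lemma}\label{lem:compose}
Let $W$ be a flow on $T_s$, $s\geq1$, and $W'$ a flow on $T_m$, $m\geq0$. Put
$\ell=2\kappa^2\ecal_\partial(W)$. There is a flow $W''=W\circ W'$ on
$T_{s+m}$ with
\begin{equation}\label{eq:energy}
\ecal(W'')\leq\ecal(W)+\ell\,\ecal(W').
\end{equation}
If $W$ and $W'$ are nonnegative, then so is $W''$, and
\begin{equation}\label{eq:load}
\E_{s+m}[S_{W''}^2]\leq4\kappa^2\mu_m^2\,\E_s[S_W^2]+\ell\,\E_m[S_{W'}^2].
\end{equation}
\end{lemma}
\begin{pf}
Under $\pi_{s+m}$, the configuration $\sigma_{V_s}$ has law $\pi_s$. Applying
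(\ref{eq:flow}) to $F_s$ and using (\ref{eq:commute}), we get
\[
\E[\sigma_of]=\sum_{|v|<s}\E[W_v\nabla_vf]+\sum_{|u|=s}\E[W_uD_uf].
\]
Fix $u$ on level $s$ and let $J_u=(1+\theta\sigma_{\bar u}\sigma_u)^{-1}$. The
flow identity for $W'$ and (\ref{eq:density}) give
\[
D_uf=\sum_{w\in T(u)}\E\big[J_u\,W'_w(\sigma_{T(u)})\,\nabla_wf\mid\eta_u\big].
\]
As $W_u$ is a function of $\eta_u$, it follows that
$\E[W_uD_uf]=\sum_w\E[J_uW_uW'_w\nabla_wf]$. In the term indexed by $w$, only
$J_u$ can depend on $\sigma_w$. We may therefore replace it by its conditional
expectation $j_w\in(0,\kappa]$ given all spins except $\sigma_w$. This shows
that
\[
W''_v=W_v\quad(|v|<s),\qquad
W''_w=j_w\,W_u\,W'_w(\sigma_{T(u)})\quad(w\in T(u),\ |u|=s)
\]
is a flow.

Given $\sigma_{V_s}$, the configurations $\sigma_{T(u)}$, $|u|=s$, are
independent, and each has density at most $2$ with respect to $\pi_m$. This
gives (\ref{eq:energy}). If the flows are nonnegative, then
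\[
0\leq S_{W''}\leq Y:=\sum_{|v|<s}W_v+\kappa\sum_{|u|=s}W_u\,S_{W'}(\sigma_{T(u)}).
\]
By (\ref{eq:mass}) and conditional independence,
\[
\E[Y\mid\sigma_{V_s}]\leq2\kappa\mu_mS_W,\qquad
\Var(Y\mid\sigma_{V_s})\leq2\kappa^2\,\E_m[S_{W'}^2]\sum_{|u|=s}W_u^2.
\]
Square the first bound, add the second and take expectations to obtain
(\ref{eq:load}).
\end{pf}

Given a flow $W$ on $T_s$, we define its {\sl iterates} $W^{(m)}$, one on each
$T_m$. For $m<s$ we take the nonnegative flow of Lemma~\ref{lem:current} with
uniform rates, and then we set $W^{(m+s)}=W\circ W^{(m)}$.

\section{Lower bounds}\label{sec:lower}

We first record two elementary bounds that hold for all single-site chains.
We then prove a stronger bound for fixed rates.

\subsection{Arbitrary chains}

Let $M=\sum_v\sigma_v$ be the magnetization. The martingale
$\E[M\mid\sigma_{V_l}]$ starts at $\mu_r\sigma_o$, and its $l$-th increment is
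$\mu_{r-l}\sum_{|v|=l}(\sigma_v-\theta\sigma_{\bar v})$. Hence
\[
(1-\theta^2)\chi_r\leq\Var M\leq\chi_r,\qquad\text{where}\quad
\chi_r=\sum_{k=0}^rb^{r-k}\mu_k^2.
\]
Summing the series, $\chi_r$ is of order $b^r$, $rb^r$ or $(b\theta)^{2r}$
according as $b\theta^2$ is less than, equal to or greater than $1$. Put
$\Gamma=\max\{b,b^2\theta^2\}$. Then
\begin{equation}\label{eq:chi}
\chi_r^{1/r}\to\Gamma\qquad\text{and}\qquad\chi_{r+1}\geq\Gamma\chi_r.
\end{equation}
For the inequality, drop either the last or the first term of $\chi_{r+1}$,
and in the second case use $\mu_{k+1}\geq b\theta\mu_k$.

\begin{proposition}\label{prop:easy}
We have $\tau_2^\star\geq\frac12\max\{(1-\theta^2)\chi_r,\ c_*t_r\}$.
\end{proposition}
\begin{pf}
Let $P$ be a single-site chain. Since $\nabla_vM=1$, we have
$\dcal_P(M)\leq2$, which gives the first bound. The second is the comparison
of~\cite[Proposition 3]{R05}: for every $f$,
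$\dcal_P(f)\leq2\sum_v\E[(\nabla_vf)^2]\leq2n_r\dcal_{P_U}(f)/c_*$.
\end{pf}

\subsection{Fixed rates}

The following lemma makes no assumption on the energy spent at internal nodes.

\begin{lemma}\label{lem:leaf}
Every flow $W$ on $T_s$, $s\geq1$, satisfies
$\Lambda^s\leq\max\{1,\,2\kappa^2\ecal_\partial(W)\}$.
\end{lemma}
\begin{pf}
Write the right-hand side as $\lambda^s$, with $\lambda\geq 1$. By
(\ref{eq:energy}), the iterates satisfy
$\ecal(W^{(m)})\leq C_W(m+1)\lambda^m$, where $C_W$ does not depend on $m$.
Let $f$ be a function on $\{-1,1\}^{V_r}$. Expand $D_vf$ using the flow
$W^{(r-|v|)}$, and apply the Cauchy--Schwarz inequality and
(\ref{eq:density}). This gives
\[
\E[(D_vf)^2]\leq\kappa\,\ecal(W^{(r-|v|)})\sum_{w\in T(v)}\E[(\nabla_wf)^2].
\]
The subtrees rooted on a given level are disjoint. So Lemma~\ref{lem:var}
yields
\[
\Var f\leq\kappa\,C_W(r+1)^2\lambda^r\sum_w\E[(\nabla_wf)^2].
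\]
Hence $t_r\leq\kappa C_W(r+1)^2\lambda^r/c_*$. Taking $r$-th roots and letting
$r\to\infty$, we get $\Lambda\leq\lambda$.
\end{pf}

\begin{proposition}\label{prop:fixed}
For all $b\geq2$, $\beta>0$, $r\geq1$ and all fixed rates $\rho$,
\[
\tau_2(P_\rho)\geq\tfrac12(1-\theta)^2\,(b\Lambda)^r.
\]
Consequently $\tau_2(P_{\rho^\star})^{1/r}\to b\Lambda$ and
$\tau_2(P_U)/\tau_2(P_{\rho^\star})=n_r^{o(1)}$.
\end{proposition}
\begin{pf}
By (\ref{eq:form}), $1/\tau_2(P_\rho)$ is an infimum of linear functions of
$\rho$, and so it is concave. It is also invariant under the automorphisms of
the rooted tree. Averaging over them, we may assume that $\rho$ is constant on
each level. We may assume too that all rates are positive, as otherwise
$\tau_2(P_\rho)=\infty$.

Every leaf $u$ now has $\rho_u\leq b^{-r}$. The test function $\sigma_u$ shows
that $1\leq b^{-r}\tau_2(P_\rho)$, and Lemma~\ref{lem:current} provides a flow
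with $\ecal_\partial(W)\leq b^{-r}\tau_2(P_\rho)$. By Lemma~\ref{lem:leaf},
$\Lambda^r\leq2\kappa^2b^{-r}\tau_2(P_\rho)$, which is the stated bound. The
remaining claims follow from
$\tau_2(P_{\rho^\star})\leq\tau_2(P_U)=n_rt_r$.
\end{pf}

\section{Upper bounds}\label{sec:upper}

In this section we show that Proposition~\ref{prop:easy} has the correct
exponent at every temperature.

\subsection{From flows to chains}

Our chain first picks a subtree, and then picks a site in it in proportion to
the flow through the current configuration. The weights of the subtrees are
balanced as in~\cite[Proposition 4]{R05}. The second choice needs a Metropolis
correction, as do the informed proposals of~\cite{Z20}.

\begin{lemma}\label{lem:chain}
For $0\leq m\leq r$, let $W^{(m)}$ be a nonnegative flow on $T_m$ with load
$S_m$. Put $A_m=\E_m[S_m^2]$ and $R=\sum_{m=0}^rb^{r-m}A_m$. There is a
selection rule $\rho$ on $T_r$ such that, for all $f$,
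\begin{equation}\label{eq:chain}
\sum_v\E[(D_vf)^2]\leq CR\,\dcal_{P_\rho}(f),
\end{equation}
where $C$ depends only on $b$ and $\beta$. In particular,
$\tau_2(P_\rho)\leq CR$.
\end{lemma}
\begin{pf}
For a configuration $\zeta$ on $T_m$ and a node $w$ of $T_m$, define
\[
\bar S_w(\zeta)=\max\{S_m(\zeta),S_m(\zeta^w)\},\qquad
q^{(m)}_w=W^{(m)}_w/\bar S_w,
\]
with $0/0=0$. Then $q^{(m)}_w$ does not depend on $\zeta_w$, and
$\sum_wq^{(m)}_w\leq1$. Reversing one spin changes $\pi_m$ by a factor of at
most $e^{2\beta(b+1)}$, and reversing $\zeta_w$ leaves $W^{(m)}_w$ unchanged.
Therefore
\[
\sum_w\E_m[W^{(m)}_w\bar S_w]\leq C_1\sum_w\E_m[W^{(m)}_wS_m]=C_1A_m,
\qquad C_1=1+e^{2\beta(b+1)}.
\]
By (\ref{eq:flow}) and the Cauchy--Schwarz inequality, every function $g$
satisfies
\begin{equation}\label{eq:cs}
\E_m[\zeta_og]^2\leq C_1A_m\sum_w\E_m\big[q^{(m)}_w(\nabla_wg)^2\big].
\end{equation}

The numbers $A_{r-|v|}/R$, $v\in V_r$, sum to $1$. Hence
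\[
\rho_w(\sigma)=\sum_{v:\,w\in T(v)}\frac{A_{r-|v|}}{R}\,
q^{(r-|v|)}_w(\sigma_{T(v)})
\]
is a selection rule. Apply (\ref{eq:cs}) to $g=f(\eta_v,\cdot)$, use
(\ref{eq:density}), and sum over $v$. We obtain
\[
\sum_v\E[(D_vf)^2]\leq\kappa C_1R\sum_w\E[\rho_w(\nabla_wf)^2]
\leq\frac{\kappa C_1}{c_*}\,R\,\dcal_{P_\rho}(f).
\]
The bound on $\tau_2(P_\rho)$ follows from Lemma~\ref{lem:var}.
\end{pf}

\subsection{The fastest chain}

\begin{proposition}\label{prop:main}
Let $b\geq2$ and $\beta>0$. For every $\lambda>\Lambda$ there is a constant
$C_\lambda$ such that, for all $r$,
\begin{equation}\label{eq:conv}
\tau_2^\star\leq C_\lambda\sum_{j=0}^r\lambda^j\chi_{r-j}.
\end{equation}
Consequently $(\tau_2^\star)^{1/r}\to\max\{b,b^2\theta^2,\Lambda\}$. If
$\Lambda<\max\{b,b^2\theta^2\}$, then $\tau_2^\star=\Theta(\Var M)$.
\end{proposition}
\begin{pf}
Choose $s\geq1$ with $2\kappa^2t_s\leq\lambda^s$. Let $W$ be a nonnegative
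flow on $T_s$ of energy at most $t_s$. We apply Lemma~\ref{lem:chain} to its
iterates, which are nonnegative. Since $\mu_m$ is increasing and at least $1$,
(\ref{eq:load}) shows that for some $C'$ depending on $s$,
\[
A_m\leq C'\mu_m^2\quad(m<s),\qquad
A_m\leq C'\mu_m^2+\lambda^sA_{m-s}\quad(m\geq s).
\]
Thus $A_m\leq C'\sum_{j=0}^m\lambda^j\mu_{m-j}^2$, and
\[
R\leq C'\sum_{j=0}^r\lambda^j\sum_{m=j}^rb^{r-m}\mu_{m-j}^2
=C'\sum_{j=0}^r\lambda^j\chi_{r-j}.
\]
This proves (\ref{eq:conv}).

By (\ref{eq:chi}), the sum in (\ref{eq:conv}) is at most
$\chi_r\sum_{j\leq r}(\lambda/\Gamma)^j$. Hence
$\limsup_r(\tau_2^\star)^{1/r}\leq\max\{\Gamma,\lambda\}$, and we let
$\lambda\downarrow\Lambda$. If $\Lambda<\Gamma$, we may take $\lambda<\Gamma$
and get $\tau_2^\star=O(\chi_r)$. In both cases the matching lower bound is
Proposition~\ref{prop:easy}.
\end{pf}

\begin{remark}
The chain is built from the solutions of finitely many linear systems, on
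trees of height at most $s$, and $s$ does not depend on $r$. Of course $\pi_r$
can be sampled directly by broadcasting. Our interest is in what single-site
moves can achieve.
\end{remark}

\subsection{Total variation}

Let $\tau_1(P)$ be the time at which $e^{-t(I-P)}$, from the worst initial
state, comes within total variation distance $1/e$ of $\pi$. Let
$\tau_1^\star$ be its infimum over single-site chains. The passage from
variance to entropy below follows the idea of~\cite[Theorem 5.7]{MSW04}.

\begin{proposition}\label{prop:tv}
We have $(\tau_1^\star)^{1/r}\to\max\{b,b^2\theta^2,\Lambda\}$.
\end{proposition}
\begin{pf}
The lower bound holds because $\tau_1(P)=\Omega(\tau_2(P))$ for reversible
chains. For the upper bound, take the chain $P_\rho$ of
Proposition~\ref{prop:main}, and let
$g_v=\E[f^2\mid\eta_v,\sigma_v]^{1/2}$. Decompose the entropy by levels as in
Lemma~\ref{lem:var}. Tensorization on each level and convexity of entropy give
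\[
\Ent(f^2)\leq\sum_v\E[\Ent(g_v^2\mid\eta_v)].
\]
Given $\eta_v$, both values of $\sigma_v$ have probability at least
$(1-\theta)/2$. So the two-point log-Sobolev inequality gives
$\Ent(g_v^2\mid\eta_v)\leq C\Var(g_v\mid\eta_v)$. Also
$\Var(g_v\mid\eta_v)\leq\Var(f\mid\eta_v)$, since the conditional second
moments agree and $\E[g_v\mid\eta_v]\geq|\E[f\mid\eta_v]|$. Each node lies in
at most $r+1$ subtrees $T(v)$. By Lemma~\ref{lem:var} and (\ref{eq:chain}),
\[
\Ent(f^2)\leq L\,\dcal_{P_\rho}(f),\qquad L=O(rR).
\]
By~\cite[Theorem 3.7]{DS96}, such an inequality implies
$\tau_1(P_\rho)\leq L(1+\frac14\ln\ln(1/\min\pi))$. This is $O(r^2R)$, and $R$
was bounded in the previous proof.
\end{pf}

\section{The growth rate of the Glauber dynamics}\label{sec:growth}

It remains to estimate $\Lambda$. In this section $C$ denotes an absolute
constant, which may change from line to line, and
\[
d=b-1,\qquad\gamma=\cosh\beta=(1-\theta^2)^{-1/2},\qquad
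H=\frac{\gamma^d}{\theta\sqrt b}.
\]
Note that $\gamma^d\geq e^{b\theta^2/4}\geq1+b\theta^2/4\geq\theta\sqrt b$, so
$H\geq1$. We also use $\theta\leq\min\{1,\beta\}$.

\begin{proposition}\label{prop:growth}
There is an absolute constant $C_0$ such that $H/96\leq\Lambda\leq C_0H$ for
all $b\geq2$ and $\beta>0$ with $b\theta^2\geq1$.
\end{proposition}

\subsection{An estimate on a path}

Both bounds reduce to an Ising model with external fields on the path
$o=u_0,u_1,\ldots,u_r=u$ from the root to a leaf. For $r\geq1$ and
$h=(h_0,\ldots,h_{r-1})\in\mathbb{R}^r$, put
\[
Z(h)=\E\exp\Big(\sum_{l<r}h_l\sigma_{u_l}\Big),\qquad
\varphi(x)=e^{-(|x|-4\beta)_+}.
\]

\begin{lemma}\label{lem:path}
We have $Z(h)\geq1$ and $Z(h)^{-1}\leq\prod_{l<r}2\varphi(h_l)$.
\end{lemma}
\begin{pf}
The first bound is Jensen's inequality. For the second, let
$A=\{l:|h_l|>4\beta\}$. Give $u_l$ the sign of $h_l$ for $l\in A$. Give the
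other nodes among $u_0,\ldots,u_{r-1}$ a common sign, chosen so that
$\sum_{l\notin A}h_l\sigma_{u_l}\geq0$. This assignment has at most $2|A|$
sign changes, so its probability is at least $2^{-r}e^{-4\beta|A|}$. Its
contribution to $Z(h)$ is at least $2^{-r}\prod_{l\in A}e^{|h_l|-4\beta}$.
\end{pf}

\subsection{Upper bound: an explicit flow}

By Lemma~\ref{lem:leaf}, we need to control a flow only at the leaves. We
obtain one by raising the mean of the children of the root continuously from
$-\theta$ to $\theta$, and then recursing.

\medskip

\begin{pf}[ (of the upper bound)]
For $x\in\{-1,1\}^d$, let
\[
y(x)=\sum_ix_i,\qquad
a(x)=\frac12\int_{-\theta}^{\theta}\prod_{i=1}^d\frac{1+tx_i}{2}\,dt.
\]
For a leaf $u$ and $l<r$, let $\xi^u_l\in\{-1,1\}^d$ list the spins of the
children of $u_l$ other than $u_{l+1}$. We claim that, if $f$ depends only on
the leaf spins,
\begin{equation}\label{eq:russo}
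\E[\sigma_of]=\sum_{|u|=r}\ \sum_\xi\Big(\prod_{l<r}a(\xi_l)\Big)
\E[\nabla_uf\mid\xi^u=\xi].
\end{equation}
For $r=0$ this reads $\E[\sigma_of]=\nabla_of$. For $r\geq1$, the function
$F_1$ depends only on the $b$ spins on level one. Let $\Phi(t)$ be its
expectation when these spins are independent with mean $t$. Differentiating as
in the Margulis--Russo formula, we find
\[
\E[\sigma_of]=\frac12\int_{-\theta}^\theta\Phi'(t)\,dt
=\sum_{|v|=1}\sum_xa(x)\,\nabla_vF_1(x),
\]
where $x$ lists the spins of the siblings of $v$. Now
$\nabla_vF_1(x)=\E_{r-1}[\zeta_of_{v,x}(\zeta)]$, where $f_{v,x}$ is obtained
by averaging $f$ over the sibling subtrees given their root spins $x$. Apply
the induction hypothesis to $f_{v,x}$. Each resulting conditional expectation
averages $\nabla_uf$ over independent broadcasts in the subtrees hanging off
the path, started from the spins $\xi=(x,\xi_1,\ldots,\xi_{r-1})$. That
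average is $\E[\nabla_uf\mid\xi^u=\xi]$, and (\ref{eq:russo}) follows.

Let $p$ be the law of $\xi^u$, and define
$W_u=\prod_la(\xi^u_l)/p(\xi^u)$ at each leaf. By (\ref{eq:russo}), the linear
functional $f\mapsto\E[\sigma_of]-\sum_u\E[W_u\nabla_uf]$ vanishes on the
kernel of the map $f\mapsto(\nabla_vf)_{|v|<r}$. It therefore factors through
this map, and equals $\sum_{|v|<r}\E[W_v\nabla_vf]$ for some functions $W_v$
not depending on $\sigma_v$. This completes $W$ to a flow.

Since $K(x,x')=e^{\beta xx'}/(2\gamma)$, we have $p(\xi)=(2\gamma)^{-dr}Z(h)$
with $h_l=\beta y(\xi_l)$. By Lemma~\ref{lem:path},
\begin{equation}\label{eq:leafenergy}
\ecal_\partial(W)=b^r\sum_\xi\frac{\prod_la(\xi_l)^2}{p(\xi)}
\leq(2b\gamma^d\,\Sigma)^r,\qquad
\Sigma=\sum_x2^da(x)^2\varphi(\beta y(x)).
\end{equation}

To bound $\Sigma$, write $|y(x)|=k+z$ with $z=(|y(x)|-4)_+$, so that
$k\leq\min\{4,d\}$. Let $\alpha(t)=\artanh t$. Then
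$1+tx_i=\sqrt{1-t^2}\,e^{x_i\alpha(t)}$ and, for $0\leq t<1$,
\[
(1-t^2)^{d/2}e^{k\alpha(t)}=(1-t^2)^{(d-k)/2}(1+t)^k\leq Ce^{-bt^2/2}.
\]
We have $\alpha\leq\beta$ on $[0,\theta]$, and by convexity
$\alpha\leq\beta/2$ on $[0,\theta/2]$. Hence
\[
2^da(x)\varphi(\beta y(x))
\leq C\int_0^\theta e^{-bt^2/2}e^{-z(\beta-\alpha(t))}\,dt
\leq C\Big(\frac{e^{-\beta z/2}}{\sqrt b}+\theta e^{-b\theta^2/8}\Big).
\]
We multiply by $a(x)$ and sum over $x$. The total weight is
$\sum_xa(x)=\theta$. The vectors with exactly $j$ plus signs have weight at
most $\binom dj\int_0^1q^j(1-q)^{d-j}dq=1/b$. Finally,
$\sum_{y\in\mathbb{Z}}e^{-\beta(|y|-4)_+/2}\leq9+4/\beta\leq13/\theta$.
Therefore
\[
\Sigma\leq C\Big(\frac{1}{b^{3/2}\theta}+\theta^2e^{-b\theta^2/8}\Big)
\leq\frac{C}{b^{3/2}\theta},
\]
since $(b\theta^2)^{3/2}e^{-b\theta^2/8}$ is bounded. By
(\ref{eq:leafenergy}) and Lemma~\ref{lem:leaf},
$\Lambda^r\leq\max\{1,2\kappa^2(CH)^r\}$ for every $r\geq1$. Letting
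$r\to\infty$ removes the factor $2\kappa^2$. As $H\geq1$, we conclude that
$\Lambda\leq C_0H$.
\end{pf}

\subsection{Lower bound: the posterior mean}

In place of recursive majority we use the test function
\[
\psi_r=\E_r[\sigma_o\mid\text{leaf spins}].
\]
We estimate it through a recursion for Bhattacharyya coefficients, a device
familiar from coding theory~\cite{RU08}. We also use Erd\H{o}s's form of the
Littlewood--Offord inequality~\cite{E45}: if $N$ numbers of absolute value at
least $\beta/2$ are given independent uniform signs, their sum lies in any
given half-open interval of length $\beta$ with probability at most
$2^{-N}\binom{N}{\lfloor N/2\rfloor}\leq(N+1)^{-1/2}$.

\medskip

\begin{pf}[ (of the lower bound)]
Put $X=\gamma^d$. If $X<16$, then $H<16$ and the claim follows from
$\Lambda\geq1$. So assume $X\geq16$.

{\sl The recursion.} Let $\nu_k$ be the law of the leaf spins of $T_k$. Given
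that the root spin is $\pm1$, their law is $(1\pm\psi_k)\nu_k$. Given instead
that a parent of the root has spin $\pm1$, it is
$(1\pm\theta\psi_k)\nu_k$. Set
\[
G_k=\E_k\sqrt{1-\psi_k^2},\qquad B_k=\E_k\sqrt{1-\theta^2\psi_k^2}.
\]
Each is the total mass of the geometric mean of the corresponding pair of
laws. So $G_0=0$ and, by conditional independence of the subtrees,
$G_{k+1}=B_k^b$. The function $t\mapsto\sqrt{1-\theta^2+\theta^2t^2}$ is
convex, with values $1/\gamma$ at $0$ and $1$ at $1$. Hence
$1\leq\gamma B_k\leq1+(\gamma-1)G_k$. If $G_k\leq2\gamma^{-b}$, then
\[
(\gamma B_k)^b\leq\exp\Big(\frac{2b(1-1/\gamma)}{X}\Big)
\leq\exp\Big(\frac{4\ln X}{X}\Big)\leq2,
\]
where we used $b\leq2d$, $1-1/\gamma\leq\ln\gamma$ and $X\geq16$. Thus
$G_{k+1}\leq2\gamma^{-b}$. By induction, for all $k$,
\begin{equation}\label{eq:bhat}
G_k\leq\frac1{8\gamma},\qquad\gamma B_k\leq2,\qquad B_k^d\leq\frac2X.
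\end{equation}
By Markov's inequality, with $\nu_k$-probability at least $1/2$,
\begin{equation}\label{eq:good}
|\psi_k|\geq1-\sqrt{1-\psi_k^2}\geq1-\frac1{4\gamma}\geq\frac{\gamma}{1+\gamma}.
\end{equation}
In particular $\Var\psi_k\geq1/8$.

{\sl A change of measure.} Let $x_k=\artanh(\theta\psi_k)$, and define the
probability measure $\tilde\nu_k=B_k^{-1}\sqrt{1-\theta^2\psi_k^2}\;\nu_k$.
Then
\begin{equation}\label{eq:tilt}
(1\pm\theta\psi_k)\,\nu_k=B_k\,e^{\pm x_k}\,\tilde\nu_k,
\end{equation}
and $x_k$ is symmetric under $\tilde\nu_k$. Since
$\tanh(\beta/2)=\theta\gamma/(1+\gamma)$, the event (\ref{eq:good}) implies
$|x_k|\geq\beta/2$. Also $\tilde\nu_k\geq\nu_k/(\gamma B_k)\geq\nu_k/2$. Hence
$\tilde\nu_k(|x_k|\geq\beta/2)\geq1/4$.

Let $Y$ be a sum of $d$ independent copies of $x_k$ under $\tilde\nu_k$, and
write $\tilde\E$ for the expectation. The number $N$ of summands of absolute
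value at least $\beta/2$ is binomial with success probability at least $1/4$,
so $\tilde\E[1/(N+1)]\leq4/b$. Condition on the absolute values of all
summands and on the signs of the small ones. By the Littlewood--Offord and
Jensen inequalities, $Y$ lies in any half-open interval of length $\beta$ with
probability at most $2/\sqrt b$. Therefore
\begin{equation}\label{eq:anti}
\tilde\E[\varphi(Y)]\leq\frac4{\sqrt b}\sum_{j\geq0}e^{-\beta(j-4)_+}
\leq\frac4{\sqrt b}\Big(5+\frac1\beta\Big)\leq\frac{24}{\theta\sqrt b}.
\end{equation}

{\sl The influence of a leaf.} Fix a leaf $u$ of $T_r$, and let $\omega$ be
the configuration on the other leaves. At $u_l$, there are $d$ subtrees of
height $r-l-1$ hanging off the path. Let $h_l(\omega)$ be the sum of their
variables $x_{r-l-1}$. Conditioning on the spins of the path and using
(\ref{eq:tilt}), we see that $\omega$ has law
\[
\Big(\prod_{k<r}B_k^d\Big)\,Z(h(\omega))\,\tilde\nu(\omega),
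\]
where $\tilde\nu$ is the product of the measures $\tilde\nu_k$ over these
subtrees. Under $\tilde\nu$ the $h_l$ are independent, and each satisfies
(\ref{eq:anti}). Lemma~\ref{lem:path} and (\ref{eq:bhat}) now give
\begin{equation}\label{eq:moment}
\E[Z(h)^{-4}]=\Big(\prod_{k<r}B_k^d\Big)\tilde\E[Z(h)^{-3}]
\leq\Big(\frac2X\Big)^r\tilde\E[Z(h)^{-1}]
\leq\Big(\frac{96}{X\theta\sqrt b}\Big)^r.
\end{equation}
The same conditioning shows that the law of $(\sigma_o,\sigma_u)$ given
$\omega$ is the $2\times2$ matrix
\[
Q=\frac1{2Z(h)}\prod_{l=0}^{r-1}
\left[\begin{pmatrix}e^{h_l}&0\\0&e^{-h_l}\end{pmatrix}K\right].
\]
Since $\det K=\theta$, we get
$\Cov(\sigma_o,\sigma_u\mid\omega)=4\det Q=\theta^rZ(h)^{-2}$. On the other
hand, $\psi_r=\E[\sigma_o\mid\omega,\sigma_u]$, so this covariance equals
$\nabla_u\psi_r\cdot\Var(\sigma_u\mid\omega)$. The last variance is at least
$c_u=\gamma^{-2}$. Thus $|\nabla_u\psi_r|\leq\gamma^2\theta^rZ(h)^{-2}$.

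The function $\psi_r$ depends only on the $b^r$ leaves. By (\ref{eq:moment}),
\[
n_r\dcal_{P_U}(\psi_r)=\gamma^{-2}\sum_{|u|=r}\E[(\nabla_u\psi_r)^2]
\leq\gamma^2\Big(\frac{96\,b\theta^2}{X\theta\sqrt b}\Big)^r
=\gamma^2\Big(\frac{96}{H}\Big)^r.
\]
As $\Var\psi_r\geq1/8$, we conclude that $t_r\geq(H/96)^r/(8\gamma^2)$, and so
$\Lambda\geq H/96$.
\end{pf}

\begin{remark}
For large $b$, Proposition~\ref{prop:growth} locates the point at which the
fastest chain begins to gain the full factor $n_r^{1-o(1)}$. Put
$x=b\theta^2\geq1$. Then $\Lambda/\Gamma$ is within absolute constants of
$\gamma^d/(bx^{3/2})$. Moreover $\gamma^d\geq e^{(x-1)/2}$ always, and
$\gamma^d\leq Ce^{x/2}$ when $x\leq\sqrt b$. Hence $\Lambda<\Gamma$ if
$x\leq2\ln b+3\ln\ln b-C$, and $\Lambda>\Gamma$ if $x\geq2\ln b+3\ln\ln b+C$.
\end{remark}

\end{document}
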